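# Sharp Convergence Rates of Central Paths in Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Ramírez and Sossa proved that, for barriers finite at the origin, the primal central path of a symmetric cone program converges to the minimizer of the barrier over the solution set. We determine the speed of this convergence. Fix $d\ge2$ and consider the strictly feasible programs with linear objective, nonempty bounded solution set and singularity degree at most $d$. For every barrier $v$ of their class such that $sv'(s)\to0$ as $s\downarrow0$, which includes those finite at the origin, we find the exact worst-case rate of convergence to the limit point. We then identify, within the whole class, the barriers that give the rate $O(\mu^\gamma)$ on all these programs. This rate holds if and only if $\gamma\le 1/(2^d-1)$ and $v$ is Hölder continuous at the origin with exponent $2^{d-1}\gamma/(1+\gamma)$. In particular, for the logarithm barrier no positive exponent is valid on all programs of singularity degree two. Under additional hypotheses on the barrier, we also obtain rates for strictly complementary programs, for convex objectives with a growth condition, and for dual paths.

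**Keywords** Symmetric cone programming · Central paths · Barrier functions · Singularity degree · Convergence rates

**Mathematics Subject Classification** 90C25 · 90C51 · 17C27

## 1 Introduction

In a symmetric cone program, a convex function is minimized over an affine section of the cone of squares of a Euclidean Jordan algebra (EJA) [1]. Linear, second-order cone and semidefinite programs are the main instances. Each barrier $v$ on the half-line induces a barrier on the cone, and hence a central path $x(\mu)$, which approaches the solution set as $\mu\downarrow0$.

Limits of such paths were studied by Auslender et al. [2] and Iusem et al. [3], and later for semidefinite and symmetric cones in [4–6]. Ramírez and Sossa [7] treated a broad class of barriers on an arbitrary EJA. By their Theorem 5.1, if $v(0)$ is finite, then $x(\mu)$ tends to the minimizer of the barrier over the solution set. The proof is by compactness and gives no rate.

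Rates are known for particular barriers. In linear programming, the entropic path converges exponentially fast [8]. In semidefinite programming, the logarithmic path converges at the rate $O(\mu)$ under strict complementarity [9]. Without this condition, its limit may differ from the analytic center [10]. Basu and Mohammad-Nezhad [11] then obtain a Hölder exponent that depends on the dimensions of the problem; see also [12].

A finer measure of degeneracy than the dimension is the singularity degree $d$. It governs the error bounds of Sturm [13] and Lourenço [14]; see [15,16] for its role in slow convergence. For locally Lipschitz regularizers, these bounds and the estimate of Friedlander and Tseng [17] show that the distance to the solution *set* is $O(\mu^{1/(2^d-1)})$. Barriers, however, are not Lipschitz. Moreover, the distance to the *limit point* can be much larger than the distance to the solution set.

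In this work, we find how the worst-case rate depends on $v$ and $d$. We consider strictly feasible programs with linear objective, nonempty bounded solution set and singularity degree at most $d$, where $d\ge2$. If $sv'(s)\to0$ as $s\downarrow0$, we prove that

$$\|x(\mu)-x^*\|=O(\rho_d(\mu)),$$

where $x^*$ is the limit and $\rho_d$ is computed from $v$ by solving one scalar equation (Theorem 4.1). For each $d$, a single program shows that this bound is sharp for all these barriers at once (Theorem 5.1). Our main result, Theorem 5.2, concerns every barrier of [7] and gives a necessary and sufficient condition for the rate $O(\mu^\gamma)$. No analyticity or regular variation of $v$ is assumed. The following table lists some consequences.

| Barrier near the origin | Worst-case rate for $d\ge2$ |
|---|---|
| $s\log s-s$, or $-s^\alpha/\alpha$ with $1/2\le\alpha<1$ | $\mu^{1/(2^d-1)}$ |
| $-s^\alpha/\alpha$ with $0<\alpha<1/2$ | $\mu^{\alpha/(2^{d-1}-\alpha)}$ |
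| $1/\log s$ | $(\log(1/\mu))^{-2}$ |
| $\log\log(1/s)$ | $(\log(1/\mu))^{-1}$ |
| $-\log s$, $\ s-\log s$, $\ 1/s$ | no uniform Hölder exponent |

The first row has the exponent suggested by [13,17]. The main content of our results is the dependence on the barrier in the other rows, together with the converse statements.

The paper is organized as follows. Section 2 collects facts on EJAs and barriers. In Sect. 3, we identify the limit of the path and prove our basic estimate. Upper bounds are derived in Sect. 4. Section 5 contains the lower bounds and the characterization.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on the program and the barrier, but not on $\mu$. Estimates along a path are understood for small $\mu$.

### 2.1 Euclidean Jordan Algebras

Let $\mathbb V$ be an EJA of rank $r$, with unit $e$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and cone of squares $\mathcal K$; see [1]. We write $x\preceq y$ if $y-x\in\mathcal K$. For a spectral decomposition $x=\sum_i\lambda_ic_i$ and a scalar function $\chi$, put $\chi(x):=\sum_i\chi(\lambda_i)c_i$. The *support* of $x\in\mathcal K$ is the idempotent $\sum_{\lambda_i>0}c_i$.

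An idempotent $p$ gives the Peirce decomposition $x=x_1+x_{1/2}+x_0$, where $p\circ x_j=jx_j$. We denote by $P_p$ the orthogonal projection $x\mapsto x_1$ onto the subalgebra $\mathbb V(p,1)$. The next facts are standard.

**Lemma 2.1** *Let $p$ be an idempotent and $k=\operatorname{tr}p$.*

(a) *If $x\in\mathcal K$, then $\|x_0\|\le\langle e-p,x\rangle$ and $\|x_{1/2}\|^2\le2\langle p,x\rangle\langle e-p,x\rangle$.*

(b) *The sum of the $r-k$ smallest eigenvalues of $x$ is at most $\langle e-p,x\rangle$.*

(c) *If $-L\le\chi'\le-\kappa<0$ on an interval containing the eigenvalues of $x$ and $y$, then*

$$\|\chi(x)-\chi(y)\|\le L\|x-y\|,\qquad \langle\chi(x)-\chi(y),y-x\rangle\ge\kappa\|x-y\|^2 .$$

*Proof* Part (a). Since $x_0,x_1\in\mathcal K$, their norms are at most their traces. The quadratic representation of $tp-t^{-1}(e-p)$ preserves $\mathcal K$ and multiplies the three Peirce components by $t^2$, $-1$ and $t^{-2}$. Hence $t^2\|x_1\|^2-\|x_{1/2}\|^2+t^{-2}\|x_0\|^2\ge0$. Now minimize over $t>0$.

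Part (b). The numbers $\langle c_i,e-p\rangle$ lie in $[0,1]$ and add up to $r-k$.

Part (c). Let $x=\sum\lambda_ic_i$ and $y=\sum\nu_jc'_j$. For scalar functions $g$ and $h$,

$$\langle g(x)-g(y),h(x)-h(y)\rangle=\sum_{i,j}\langle c_i,c_j'\rangle\,(g(\lambda_i)-g(\nu_j))(h(\lambda_i)-h(\nu_j)).$$

The weights are nonnegative, so the scalar inequalities carry over. □

### 2.2 Barrier Functions and Their Moduli

As in [7], a *barrier* is a lower semicontinuous convex function $v:\mathbb R\to\mathbb R\cup\{+\infty\}$ that equals $+\infty$ on $]-\infty,0[$ and is of class $C^2$ on $]0,\infty[$, with $v''>0$ and $v'(0^+)=-\infty$. It is also required to satisfy one of the following:

**(H.1)** The sublevel sets of $v$ are bounded.

**(H.2)** $v'(s)\to0$ as $s\to\infty$.

We put $\varphi:=-v'$ and $\Psi_v(x):=\sum_iv(\lambda_i)$. Thus $\varphi$ is strictly decreasing, $\varphi(0^+)=+\infty$, and $\nabla\Psi_v(x)=-\varphi(x)$ on $\operatorname{int}\mathcal K$. Define

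$$\omega(t):=\sup_{0<s\le t}s\varphi(s),\qquad\omega(0):=0 .$$

Some results use the following hypotheses, all as $s\downarrow0$:

**(H.3)** $s\varphi(s)$ is bounded.

**(H.4)** $s\varphi(s)\to0$.

**(H.5)** $\omega(s)=O(s\varphi(s))$.

If $v(0)$ is finite, then $s\varphi(s)\le v(0)-v(s)$, so (H.4) holds. This inequality and integration also give, for $0<\alpha<1$,

$$\varphi(s)=O(s^{\alpha-1})\iff v(0)\text{ is finite and }v(0)-v(s)=O(s^\alpha).\tag{1}$$

We then call $v$ *$\alpha$-Hölder at the origin*.

Assume (H.4). The function $\omega$ is nondecreasing, and $\omega(Ct)\le C\omega(t)$ for $C\ge1$ because $\varphi$ is decreasing. Both properties pass to

$$\Omega(t):=\max\{\omega(t),\sqrt t\},$$

which is therefore continuous. Let $d\ge2$ and $M:=2^{d-1}$. The function $H(t):=t^M/\Omega(t)$ is strictly increasing, with $H(0^+)=0$ and $H(Ct)\ge CH(t)$ for $C\ge1$. Define $t_\mu$ and $\rho_d(\mu)$ by

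$$t_\mu^M=\mu\,\Omega(t_\mu),\qquad\rho_d(\mu):=\Omega(t_\mu).\tag{2}$$

The properties of $H$ show that

$$t^M\lesssim\mu\Omega(t)\ \Rightarrow\ t\lesssim t_\mu,\qquad\qquad \mu\Omega(t)\lesssim t^M\ \Rightarrow\ t_\mu\lesssim t\quad(t>0).\tag{3}$$

*Example 2.1* If $\Omega(t)\asymp t^\alpha$, then $\rho_d(\mu)\asymp\mu^{\alpha/(M-\alpha)}$. If $\Omega(t)\asymp(\log(1/t))^{-\beta}$, then $\rho_d(\mu)\asymp(\log(1/\mu))^{-\beta}$. This gives $\rho_d$ for the first four rows of the table. Those barriers satisfy (H.4) and (H.5). The barriers $-\log s$ and $s-\log s$ satisfy (H.3) and (H.5), but not (H.4).

## 3 Central Paths

Consider the program

$$\min\{f(x):\ \mathcal Ax=b,\ x\in\mathcal K\},\tag{P}$$

where $f:\mathbb V\to\mathbb R$ is convex and $C^1$, and $\mathcal A$ is linear. Let $F_P$, $S_P$ and $f^*$ be its feasible set, solution set and optimal value. We always assume:

**(A.1)** $S_P$ is nonempty, and it is bounded unless $v$ satisfies (H.1).

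**(A.2)** $F_P\cap\operatorname{int}\mathcal K\ne\emptyset$.

By [7, Proposition 3.2], $f+\mu\Psi_v$ has a unique minimizer $x(\mu)$ on $F_P$, and it lies in $\operatorname{int}\mathcal K$. Hence

$$\langle\nabla f(x(\mu)),h\rangle=\mu\langle\varphi(x(\mu)),h\rangle\qquad\forall h\in\ker\mathcal A.\tag{4}$$

If $S_P$ is bounded, then the path is bounded as $\mu\downarrow0$ and its limit points are optimal [7, Proposition 4.1]. For linear $f$, the implicit function theorem shows that $x(\mu)$ is continuous in $\mu$ and $f$.

From now on, $p$ denotes the support of a relative interior point of $S_P$, and $k:=\operatorname{tr}p$. Thus $S_P\subset\mathbb V(p,1)$. Let $\Psi_v^p$ be the analogue of $\Psi_v$ on this subalgebra. The *$v$-center* $x^*$ is the minimizer of $\Psi_v^p$ over $S_P$. When $v(0)$ is finite, it is the minimizer of $\Psi_v$ over $S_P$.

We first extend [7, Theorem 5.1] to the hypothesis (H.4). The statement on supports is essentially [7, Proposition 5.1].

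**Theorem 3.1** *Let $v$ satisfy (H.3).*

(a) *The path is bounded as $\mu\downarrow0$, and $f(x(\mu))-f^*=O(\mu)$. Every limit point has support $p$.*

(b) *The $v$-center $x^*$ exists, is unique and has support $p$.*

(c) *If $v$ satisfies (H.4), then $x(\mu)\to x^*$.*

*Proof* Write $x(\mu)=\sum\lambda_ic_i$ and let $y\in S_P$. Convexity and (4) give

$$0\le\frac{f(x(\mu))-f^*}{\mu}\le\sum_{i=1}^r\varphi(\lambda_i)\big(\lambda_i-\langle c_i,y\rangle\big).\tag{5}$$

By (H.3), each term of the sum is bounded above when $\lambda_i$ stays bounded. Under (H.1), a term tends to $-\infty$ when $\lambda_i\to\infty$, so the path is bounded. Otherwise $S_P$ is bounded, and so is the path. Consequently, all terms in (5) are bounded, and $f(x(\mu))-f^*=O(\mu)$.

Let $\bar x\in S_P$ be a limit point. Along a subsequence, $\lambda_i\to\bar\lambda_i$ and $c_i\to\bar c_i$. If $\bar\lambda_i=0$, then $\varphi(\lambda_i)\to\infty$ while $\varphi(\lambda_i)\langle c_i,y\rangle$ is bounded. Thus $\langle\bar c_i,y\rangle=0$ for every $y\in S_P$, and $\bar x$ has support $p$. This proves (a).

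Assume (H.4). The terms of (5) with $\bar\lambda_i=0$ have nonpositive upper limits. Therefore $\langle\nabla\Psi_v^p(\bar x),y-\bar x\rangle\ge0$ for all $y\in S_P$. By strict convexity, $\bar x$ is the unique minimizer of $\Psi_v^p$ over $S_P$. This proves (c), and (b) in this case. If (H.4) fails, then $v(0)=+\infty$. By (A.1), $\Psi_v^p$ has compact sublevel sets on $S_P$, and (b) follows. □

In the rest of this section and in Sect. 4, we write $x=x(\mu)=\sum\lambda_ic_i$ and

$$\Delta:=\|x-x^*\|,\quad\delta:=\operatorname{dist}(x,S_P),\quad\tau:=\langle e-p,x\rangle,\quad G:=\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*.$$

We separate the singular part of $\varphi(x)$. By Theorem 3.1, there is $\eta>0$ such that $x^*\succeq\eta p$ and, for small $\mu$, $P_px\succeq\eta p$ and the $k$ largest eigenvalues of $x$ exceed $\eta$. The other eigenvalues, indexed by a set $I$, tend to zero. They are at most $\tau$ by Lemma 2.1(b).

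Let $\chi$ equal $\varphi$ on $[\eta,\infty[$, and equal the tangent line of $\varphi$ at $\eta$ on $]-\infty,\eta]$. Lemma 2.1(c) applies to $\chi$ on bounded sets. We have

$$\varphi(x)=\chi(x)+q,\qquad q=\sum_{i\in I}\psi_ic_i\in\mathcal K,\qquad\psi_i\asymp\varphi(\lambda_i).$$

Set $D:=\langle q,p\rangle$. Then $\langle q,x\rangle\lesssim\omega(\tau)$ and $\langle q,x^*\rangle\ge\eta D$.

The next proposition is our basic estimate. Its second part controls the displacement of the path along the solution set.

**Proposition 3.1** *Let $v$ satisfy (H.3). Then*

$$G/\mu+D+\Delta^2\lesssim\delta+\omega(\tau).\tag{6}$$

*If $S_P=\mathcal K\cap\operatorname{aff}S_P$, then also*

$$\Delta\lesssim\delta+D+G/\mu\lesssim\delta+\omega(\tau).\tag{7}$$

*If $f$ is linear, this condition on $S_P$ holds and $\Delta\lesssim\delta+D$.*

*Proof* Let $y$ be the projection of $x$ onto $S_P$, and let $h:=y-x^*\in\mathbb V(p,1)$. The optimality of $x^*$ gives

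$$\langle\chi(x^*),h\rangle=-\langle\nabla\Psi_v^p(x^*),h\rangle\le0 .$$

By (4) and Lemma 2.1(c),

$$G/\mu+\langle q,x^*\rangle-\langle q,x\rangle=\langle\chi(x),x-x^*\rangle\le\langle\chi(x^*),x-y\rangle-\kappa\Delta^2 .$$

This proves (6).

Suppose that $S_P=\mathcal K\cap\operatorname{aff}S_P$ and $h\ne0$. Since $-\|h\|p\preceq h\preceq\|h\|p$, both points $x^*\pm\eta h/\|h\|$ belong to $S_P$. It follows that $\langle\chi(x^*),h\rangle=0$. The gradient inequality for $f$ at $x$, applied to these two points, gives $|\langle\nabla f(x),h\rangle|\le G\|h\|/\eta$. Moreover, $|\langle q,h\rangle|\le D\|h\|$. Using (4) again, we obtain

$$\kappa\|h\|^2\le-\langle\chi(y),h\rangle\le L\delta\|h\|+|\langle\chi(x),h\rangle|\le\Big(L\delta+D+\frac{G}{\eta\mu}\Big)\|h\| .$$

As $\Delta\le\delta+\|h\|$, we get (7). For linear $f$, we have $\langle\nabla f,h\rangle=0$, so the term $G/\mu$ can be omitted. □

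## 4 Rates of Convergence of Central Paths

Let $f$ be linear and $\mathcal M:=\{x:\mathcal Ax=b,\ f(x)=f^*\}$. The *singularity degree* of (P) is the least $d$ for which there exist idempotents $e=p_0\succeq p_1\succeq\dots\succeq p_d=p$ and elements $y_1,\dots,y_d$, orthogonal to every point of $\mathcal M$, such that

$$P_{p_{j-1}}y_j\in\mathcal K\ \text{ has support }\ p_{j-1}-p_j\qquad(j=1,\dots,d).$$

Facial reduction [18] shows that $d\le r$. The following error bound is due to Sturm [13] for matrices and to Lourenço [14] for EJAs. We include a proof of the form that we need.

**Lemma 4.1** *Let $f$ be linear, let the singularity degree be at most $d$, with $d\ge1$, and let $M=2^{d-1}$. For $x$ in a bounded subset of $F_P$ and $\varepsilon:=f(x)-f^*$,*

$$\langle e-p,x\rangle\lesssim\varepsilon^{1/M},\qquad\operatorname{dist}(x,S_P)\lesssim\varepsilon+\|x-P_px\|\lesssim\varepsilon^{1/(2M)} .$$

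*Proof* Put $\tau_j:=\langle e-p_j,x\rangle$, so that $\tau_0=0$. Since $\operatorname{dist}(x,\mathcal M)\lesssim\varepsilon$, we have $|\langle y_j,x\rangle|\lesssim\varepsilon$. By Lemma 2.1(a),

$$\tau_j-\tau_{j-1}\lesssim\langle y_j,P_{p_{j-1}}x\rangle\lesssim\varepsilon+\sqrt{\tau_{j-1}} .$$

Induction gives $\tau_d\lesssim\varepsilon^{1/M}$, and then $\|x-P_px\|\lesssim\varepsilon^{1/(2M)}$.

Let $y$ be the projection of $x$ onto the affine space $\mathcal M\cap\mathbb V(p,1)$. Then $t:=\|x-y\|\lesssim\varepsilon+\|x-P_px\|$ and $y\succeq-tp$. Fix $\hat x\in S_P$ and $\hat\eta>0$ with $\hat x\succeq\hat\eta p$. The point $(\hat\eta y+t\hat x)/(\hat\eta+t)$ lies in $S_P$, at distance $O(t)$ from $x$. □

We can now make Theorem 3.1(c) quantitative.

**Theorem 4.1** *Let $v$ satisfy (H.4) and let $d\ge2$. If $f$ is linear and the singularity degree is at most $d$, then*

$$\|x(\mu)-x^*\|=O(\rho_d(\mu)),\qquad f(x(\mu))-f^*=O(\mu\rho_d(\mu)).$$

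*Proof* Here $G=f(x)-f^*$. Put $t:=G^{1/M}$. Lemma 4.1 gives $\tau\lesssim t$ and $\delta\lesssim\sqrt t$. By (6) and (7),

$$\Delta+t^M/\mu\lesssim\Omega(t).$$

From (3) we get $t\lesssim t_\mu$. Hence $\Omega(t)\lesssim\rho_d(\mu)$. □

We next assume *strict complementarity*: there is $s^*\in\mathcal K$ with support $e-p$ such that $f(x)-f^*=\langle s^*,x\rangle$ whenever $\mathcal Ax=b$. The singularity degree is then at most one. In this case, the rate is the same for a wide range of barriers.

**Proposition 4.1** *Let $v$ satisfy (H.3) and (H.5). If $f$ is linear and strict complementarity holds, then $\|x(\mu)-x^*\|=O(\mu)$.*

*Proof* If $p=e$, then $f$ is constant on $F_P$ and $x(\mu)=x^*$. Let $p\neq e$, take Peirce components with respect to $p$, and put $u:=\|x_{1/2}\|$. By Theorem 3.1 and Lemmas 2.1 and 4.1,

$$u^2\lesssim\tau\asymp G\lesssim\mu,\qquad\delta\lesssim u+\tau .$$

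We first bound $D$ in terms of $u$, and then bound $u$.

*Part 1.* Let $y$ be the projection of $x$ onto $S_P$. The linear map $h\mapsto h_0$, restricted to $\ker\mathcal A$, has a linear right inverse on its range. This range contains $(x-y)_0=x_0$. So there is $z\in\ker\mathcal A$ with $z_0=x_0$ and $\|z\|\lesssim\tau$.

The element $h:=x-y-z\in\ker\mathcal A$ satisfies $h_0=0$ and $\|h\|\lesssim u+\tau$. Since $\langle s^*,h\rangle=0$, equation (4) gives $\langle\chi(x)+q,h\rangle=0$. That is,

$$-\langle q,x_{1/2}\rangle=\langle\chi(x),h\rangle+\langle q,h_1\rangle-\langle q_{1/2},z\rangle .\tag{8}$$

Applying (4) to $x^0-x$, with $x^0\in F_P\cap\operatorname{int}\mathcal K$ fixed, shows that $\operatorname{tr}q\lesssim1/\mu$. Hence $\|q_{1/2}\|\lesssim\sqrt{D/\mu}$ by Lemma 2.1(a). The right side of (8) is therefore $O\big(\|h\|+D\|h\|+\tau\sqrt{D/\mu}\big)$.

For $i\in I$, the identity $x\circ c_i=\lambda_ic_i$ yields

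$$\lambda_i\langle c_i,p\rangle=\langle c_i,p\circ x\rangle=\langle c_i,x_1\rangle+\tfrac12\langle c_i,x_{1/2}\rangle .$$

As $x_1\succeq\eta p$ and $\lambda_i\to0$, we get $-\langle c_i,x_{1/2}\rangle\ge\eta\langle c_i,p\rangle$. Thus the left side of (8) is at least $\eta D$. Since $\|h\|\to0$, we conclude that

$$D\lesssim u+\tau+\tau^2/\mu\lesssim u+\mu .$$

Proposition 3.1 then gives $\Delta\lesssim u+\mu$.

*Part 2.* By (6), $\tau\lesssim\mu(u+\omega(\tau))$. If $\omega(\tau)\le u$, then $u^2\lesssim\mu u$ and we are done. Otherwise (H.5) gives $\tau\lesssim\mu\tau\varphi(\tau)$. Hence $\psi_i\gtrsim\varphi(\tau)\gtrsim1/\mu$ for all $i\in I$. For $p':=\sum_{i\notin I}c_i$, we obtain

$$\|p-p'\|^2=2\langle e-p',p\rangle\lesssim\mu D .$$

The Peirce $1/2$-component of $x$ with respect to $p'$ is zero, and the Peirce projections are polynomial in the idempotent. Therefore $u\lesssim\|p-p'\|$. It follows that $u^2\lesssim\mu(u+\mu)$, and so $u\lesssim\mu$. □

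*Remark 4.1* For the logarithm barrier on matrices, Proposition 4.1 is the estimate of [9]. It also covers $s\log s-s$, $-s^\alpha/\alpha$ with $0<\alpha<1$, and $s-\log s$, on any EJA. In particular, it proves the primal half of the conjecture in [7, Remark 5.2] for linear objectives.

Proposition 3.1 applies to nonlinear objectives as well.

**Corollary 4.1** *Let $v$ be $\alpha$-Hölder at the origin, with $0<\alpha<1$. Suppose that $f(x)-f^*\gtrsim\operatorname{dist}(x,S_P)^m$ for feasible $x$ near $x^*$, where $m\ge1$. Then*

$$\|x(\mu)-x^*\|=O\big(\mu^{\alpha/(2(m-\alpha))}\big).$$

*If also $S_P=\mathcal K\cap\operatorname{aff}S_P$, the rate is $O(\mu^{\alpha/(m-\alpha)})$. Both conditions on $f$ hold, for some $m$, when $f$ is real analytic.*

*Proof* We have $\tau\lesssim\delta$, so $\delta+\omega(\tau)\lesssim\delta^\alpha$. By (6), $\delta^m\lesssim\mu\delta^\alpha$. The two rates now follow from (6) and (7), respectively. An analytic $f$ is constant on $\operatorname{aff}S_P$, and it satisfies the growth condition by the Łojasiewicz inequality for subanalytic functions [19, Theorem 6.4]. □

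## 5 Characterization of the Worst-Case Rates

All programs in this section have linear objectives. Their constraints are $2\times2$ matrix inequalities and scalar inequalities. We regard them as instances of (P) on a product of copies of $\mathcal S^2$ and $\mathbb R$, so that $\Psi_v$ is the sum of the barriers of the blocks.

Chains of quadratic inequalities are the classical source of high singularity degree [13]. The effect of off-diagonal entries on the selected solution appears in the example of Halická et al. [10]. We combine these two ideas by means of the following computation.

**Lemma 5.1** *Let $X=\begin{pmatrix}a&z\\z&w\end{pmatrix}$ be positive definite, with $1\le a\le2$ and smaller eigenvalue $\lambda$. Let $Q=\varphi(X)$. As $w\to0$, uniformly in $a$ and $z$,*

$$Q_{22}=(1+o(1))\varphi(\lambda),\qquad Q_{12}=-(1+o(1))\frac{z\varphi(\lambda)}a,$$

$$Q_{11}=\varphi(a)+(1+o(1))\frac{z^2\varphi(\lambda)}{a^2},\qquad w=\lambda+(1+o(1))\frac{z^2}a .$$

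*Proof* We have $\lambda\le w$ and $z^2\le2w$, so $\varphi(\lambda)\to\infty$ and $z\to0$. Put $\theta:=z/(a-\lambda)$. Then $w=\lambda+\theta z$, the other eigenvalue is $\Lambda=a+\theta z$, and

$$(1+\theta^2)\,Q=\varphi(\Lambda)\begin{pmatrix}1&\theta\\\theta&\theta^2\end{pmatrix}+\varphi(\lambda)\begin{pmatrix}\theta^2&-\theta\\-\theta&1\end{pmatrix}.$$

It remains to note that $\varphi(\Lambda)=\varphi(a)+O(z^2)$. □

For $d\ge1$, consider the program in the variables $a,z_0,\dots,z_d$:

$$\begin{aligned}\min\ z_0\quad\text{s.t.}\quad&X_j:=\begin{pmatrix}a&z_j\\z_j&z_{j-1}\end{pmatrix}\succeq0\quad(j=1,\dots,d),\\&a-1,\ \ 2-a,\ \ 1-z_0,\ \ 1+z_d,\ \ 2-z_d\ \ge0 .\end{aligned}\tag{$W_d$}$$

Its feasible set is compact, and the point $a=3/2$, $z_j=1/2$ is strictly feasible. Its solution set is $\{z=0,\ 1\le a\le2\}$. The functionals $(X_1)_{22}$ and $(X_j)_{22}-(X_{j-1})_{12}$, $2\le j\le d$, show that its singularity degree is at most $d$.

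Let $\lambda_j$ be the smaller eigenvalue of $X_j$ on the central path. Define

$$\sigma_j:=\mu\varphi(\lambda_j)\ \ (j\le d),\qquad\sigma_{d+1}:=\mu,\qquad E_j:=z_j^2\sigma_j,\qquad E:=\sum_{j=1}^dE_j,$$

$$g_d(a):=d\,\varphi(a)+\varphi(a-1)-\varphi(2-a).$$

On $]1,2[$, the function $g_d$ has negative derivative and runs from $+\infty$ to $-\infty$. Denote its zero by $a_d^*$. The $v$-center of $(W_d)$ is the point $z=0$, $a=a_d^*$.

**Lemma 5.2** *For every barrier, the central path of $(W_d)$ satisfies*

$$\sigma_1\asymp1,\qquad\sigma_{j+1}\asymp z_j\sigma_j\ \ (1\le j\le d),\qquad-g_d(a)\asymp E/\mu .\tag{9}$$

*In particular, $z_1,\dots,z_d$ are positive and $z_1\cdots z_d\asymp\mu$.*

*Proof* Since $z\to0$, Lemma 5.1 applies to each $Q^j:=\varphi(X_j)$. The stationarity equations for $z_0$, for $z_j$ with $1\le j<d$, for $z_d$ and for $a$ are, respectively,

$$\mu Q^1_{22}=1+\mu\varphi(1-z_0),\qquad Q^{j+1}_{22}=-2Q^j_{12},$$

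$$\varphi(1+z_d)-\varphi(2-z_d)=-2Q^d_{12},\qquad\sum_jQ^j_{11}+\varphi(a-1)-\varphi(2-a)=0 .$$

Substitute the expansions of Lemma 5.1 and use $\varphi(1)>\varphi(2)$. □

For $d=1$, the lemma gives $z_1\asymp\mu$. So the rate in Proposition 4.1 cannot be improved. The next theorem shows the same for Theorem 4.1.

**Theorem 5.1** *Let $v$ satisfy (H.4) and let $d\ge2$. For the program $(W_d)$,*

$$\|x(\mu)-x^*\|\asymp\rho_d(\mu)\qquad\text{and}\qquad f(x(\mu))-f^*\asymp\mu\rho_d(\mu)$$

*along a sequence $\mu\downarrow0$. If $v$ also satisfies (H.5), these relations hold for all small $\mu$.*

*Proof* In view of Theorem 4.1, only the lower bounds need proof. By Theorem 3.1, $a\to a_d^*$, so (9) gives $|a-a_d^*|\asymp E/\mu$. For $j\ge2$, we have $E_j\le2z_{j-1}\sigma_j\asymp E_{j-1}$, while $E_1\lesssim z_0$. Therefore

$$\|x(\mu)-x^*\|\gtrsim E/\mu,\qquad f(x(\mu))-f^*\gtrsim E .\tag{10}$$

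From (9), $\sigma_{j+1}\asymp\sqrt{E_j\sigma_j}\le\sqrt{E\sigma_j}$. By induction, $\sigma_j\lesssim E^{1-2^{1-j}}$ for $j\le d+1$. Moreover, $\lambda_d\sigma_d\le z_{d-1}\sigma_d\asymp E_{d-1}$. With $t:=E^{1/M}$ and $\lambda:=\lambda_d$, these estimates give

$$\mu\lesssim t^{M-1/2},\qquad\mu\varphi(\lambda)\lesssim t^{M-1},\qquad\mu\lambda\varphi(\lambda)\lesssim t^M .\tag{11}$$

Consider values of $\mu$ at which $\omega(\lambda)\le C\lambda\varphi(\lambda)$, for a fixed $C$. At these values,

$$\mu\omega(t)\le\mu(1+t/\lambda)\,\omega(\lambda)\lesssim\mu\lambda\varphi(\lambda)+t\mu\varphi(\lambda)\lesssim t^M .$$

Also $\mu\sqrt t\lesssim t^M$ by (11). Thus $t\gtrsim t_\mu$ by (3), which means $E/\mu\gtrsim\rho_d(\mu)$. Now apply (10).

Under (H.5), all small values of $\mu$ qualify. In general, (H.4) implies that $s\varphi(s)$ attains its maximum on every interval $]0,\bar s]$. Hence $\omega(s)=s\varphi(s)$ for arbitrarily small $s$. The function $\mu\mapsto\lambda_d$ is positive, continuous and tends to zero. It therefore takes such values along a sequence $\mu\downarrow0$. □

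We turn to the remaining barriers. For them, the singularity degree does not control the exponent.

**Proposition 5.1** *Let $v$ be a barrier that does not satisfy (H.4), and let $\gamma>0$. There is a strictly feasible program with linear objective, nonempty compact solution set and singularity degree at most two, such that $\|x(\mu)-\bar x\|=O(\mu^\gamma)$ holds for no point $\bar x$.*

*Proof* Fix an integer $n\ge2$ with $n>1/\gamma$. In Part 1, we obtain the result unless $s\varphi(s)$ has a finite positive limit. Part 2 treats that case.

*Part 1.* Let $\xi=(a,z_0,\dots,z_n)$ and consider

$$\min\ w\quad\text{s.t.}\quad\xi\text{ is feasible for }(W_n),\quad Y:=\begin{pmatrix}2-z_0&\zeta\\\zeta&w\end{pmatrix}\succeq0,\quad\zeta\ge0 .$$

This program is strictly feasible. Its solutions are the feasible points with $\zeta=w=0$. Its singularity degree is at most two: use first $Y_{22}$, and then the difference between the scalar block $\zeta$ and $Y_{12}$.

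Put $Q:=\varphi(Y)$ and $\Theta(\mu):=Q_{11}$. Stationarity in $w$ and $\zeta$ gives $\mu Q_{22}=1$ and $-2Q_{12}=\varphi(\zeta)$. By Lemma 5.1,

$$\Theta(\mu)\lesssim1/\mu,\qquad\Theta(\mu)=\varphi(2-z_0)+(1+o(1))\frac{\zeta\varphi(\zeta)}{2(2-z_0)} .\tag{12}$$

For $\Theta\in\mathbb R$, let $\xi[\Theta]$ minimize $\Theta z_0+\Psi$ on the feasible set of $(W_n)$, where $\Psi$ is the barrier of $(W_n)$. This point is strictly feasible and depends continuously on $\Theta$. Stationarity in $\xi$ says that $\xi(\mu)=\xi[\Theta(\mu)]$. Note also that $\zeta(\mu)$ is positive, continuous and tends to zero, so it takes all small positive values.

If the path has no limit, we are done. Suppose that it converges, and let $\bar\xi:=\lim\xi(\mu)$.

Assume first that $s\varphi(s)$ is unbounded near zero. By (12), $\Theta(\mu)\to\infty$ along a sequence $\mu\downarrow0$. Along this sequence, $\xi(\mu)$ is the point of the central path of $(W_n)$ with parameter $1/\Theta(\mu)$. Hence all coordinates $z_j$ of $\bar\xi$ vanish. Lemma 5.2 gives $z_1\cdots z_n\asymp1/\Theta(\mu)\gtrsim\mu$. Thus $\|\xi(\mu)-\bar\xi\|\gtrsim\mu^{1/n}$ along the sequence, and we are done.

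Assume now that $s\varphi(s)$ is bounded near zero. Then $\Theta(\mu)$ is bounded, so $\bar\xi$ is strictly feasible. Consequently, $\Theta(\mu)=-\partial_{z_0}\Psi(\xi(\mu))$ converges. By (12), $s\varphi(s)$ has a finite limit $L_0$ at zero. Since (H.4) fails, $L_0>0$.

*Part 2.* Suppose that $s\varphi(s)\to L_0\in\,]0,\infty[$. With $z_0:=1$, consider the program in the variables $a,w,z_1,\dots,z_n$:

$$\begin{aligned}\min\ w\quad\text{s.t.}\quad&Z_j:=\begin{pmatrix}z_{j-1}&z_j\\z_j&w\end{pmatrix}\succeq0\quad(j=1,\dots,n),\\&X:=\begin{pmatrix}a&z_1\\z_1&z_n\end{pmatrix}\succeq0,\qquad a-1,\ \ 2-a\ \ge0 .\end{aligned}\tag{13}$$

Feasible points satisfy $0\le z_j\le w^{1-2^{-j}}$. The solution set is thus given by $w=z_1=\dots=z_n=0$ and $1\le a\le2$. The singularity degree is at most two, as shown by the functionals

$$\sum_{j=1}^n(Z_j)_{22}\qquad\text{and}\qquad X_{22}+\sum_{j=2}^n(Z_j)_{11}-\sum_{j=1}^n(Z_j)_{12}.$$

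For $0<\mu\le1$, the values $a=3/2$, $w=\mu$, $z_j=\frac12\mu^{1-2^{-j}}$ define a strictly feasible point $y(\mu)$.

Let $x=x(\mu)$, and let $a,w,z_j$ now denote its coordinates. By (4),

$$\langle\varphi(x),y(\mu)\rangle+w/\mu=1+\langle\varphi(x),x\rangle\lesssim1 .$$

On the bounded range of eigenvalues of $x$, we have $\varphi(s)\ge L_0/(2s)-C$. Hence $w\lesssim\mu$ and $\langle x^{-1},y(\mu)\rangle\lesssim1$. The latter bound implies $y(\mu)\preceq C'x$ for a constant $C'$. Each $z_j$ is a diagonal entry of some block, so

$$z_j\asymp\mu^{1-2^{-j}}\qquad(j=1,\dots,n).$$

In particular, $z_1^2\asymp\mu=o(z_n)$. By Lemma 5.1, the smaller eigenvalue $\lambda$ of $X$ satisfies $\lambda\asymp z_n$. Stationarity in $a$ now gives

$$-g_1(a)\asymp z_1^2\varphi(\lambda)\asymp\mu/z_n\asymp\mu^{2^{-n}} .$$

So the path converges, and $|a-a_1^*|\asymp\mu^{2^{-n}}$. Since $2^{-n}<\gamma$, the proof is complete. □

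*Remark 5.1* For the logarithm barrier, the path of (13) is at distance $\asymp\mu^{1/2}$ from the solution set, whatever $n$ is. Its distance to its own limit is $\asymp\mu^{2^{-n}}$. Hence the dimensions in the exponent of [11] cannot be replaced by the singularity degree.

We are now in a position to prove the main result.

**Theorem 5.2** *Let $v$ be any barrier, $d\ge2$ and $\gamma>0$. The following statements are equivalent.*

(a) *For every program (P), on any EJA, that satisfies (A.1) and (A.2) and has linear objective and singularity degree at most $d$, the central path has a limit $\bar x$ and $\|x(\mu)-\bar x\|=O(\mu^\gamma)$.*

(b) *The same holds for those programs that, in addition, have a bounded solution set and only scalar and $2\times2$ matrix blocks.*

(c) *One has $\gamma\le1/(2^d-1)$, and $v$ is $\alpha$-Hölder at the origin for*

$$\alpha=\frac{2^{d-1}\gamma}{1+\gamma}.$$

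*When these statements hold, $\bar x$ is the minimizer of $\Psi_v$ over $S_P$.*

*Proof* Note that $\gamma=\alpha/(M-\alpha)$, and that $\gamma\le1/(2^d-1)$ is equivalent to $\alpha\le1/2$.

Assume (c). By (1), $\Omega(t)\lesssim t^\alpha$ near zero. Then (2) gives $t_\mu\lesssim\mu^{1/(M-\alpha)}$ and $\rho_d(\mu)\lesssim\mu^\gamma$. Theorem 4.1 yields (a) and the last assertion. Clearly, (a) implies (b).

Assume (b). By Proposition 5.1, $v$ satisfies (H.4). Apply (b) to $(W_d)$. From (10), $t^M=E\lesssim\mu^{1+\gamma}$. The first inequality in (11) forces

$$(1+\gamma)\Big(1-\frac1{2M}\Big)\le1,$$

that is, $\gamma\le1/(2^d-1)$. In particular, $\alpha\le1/2$. The other two inequalities in (11) give

$$\varphi(\lambda)\lesssim\mu^{\gamma-(1+\gamma)/M},\qquad\lambda\varphi(\lambda)\lesssim\mu^\gamma .$$

Therefore

$$\lambda^{1-\alpha}\varphi(\lambda)=\big(\lambda\varphi(\lambda)\big)^{1-\alpha}\varphi(\lambda)^\alpha\lesssim\mu^{\gamma-\alpha(1+\gamma)/M}=1 .$$

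Since $\lambda=\lambda_d$ takes all small positive values as $\mu\downarrow0$, we have $\varphi(s)=O(s^{\alpha-1})$. By (1), this is (c). □

Inverse power barriers admit no uniform primal exponent. Their dual paths, by contrast, do. For linear $f$, write the dual of (P) as

$$\min\{\langle x^0,s\rangle:\ s\in(\nabla f+\operatorname{range}\mathcal A^*)\cap\mathcal K\},\tag{D}$$

where $x^0\in F_P$ is fixed. The dual central path is $s(\mu):=\mu\varphi(x(\mu))$.

**Corollary 5.1** *Let $v(s)=s^{-\beta}/\beta$ with $\beta>0$, and let $f$ be linear. Suppose that (D) has singularity degree at most $d$, with $d\ge2$. Put $\alpha:=\beta/(1+\beta)$ and $\bar\alpha:=\min\{\alpha,1/2\}$. Then $s(\mu)$ converges to the maximizer $\bar s$ of $\operatorname{tr}(s^\alpha)$ over the solution set of (D), and*

$$\|s(\mu)-\bar s\|=O(\mu^\gamma),\qquad\gamma=\frac{\bar\alpha}{(1+\beta)(2^{d-1}-\bar\alpha)} .$$

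*This exponent is attained. For the inverse barrier $1/s$, it equals $1/(2^{d+1}-2)$.*

*Proof* By (4), $s(\mu)$ is strictly feasible for (D). By (A.2), the solution set of (D) is nonempty and bounded. With $\nu:=\mu^{1/(1+\beta)}$, we have $x(\mu)=\nu\,s(\mu)^{\alpha-1}$, and hence $x^0-\nu\,s(\mu)^{\alpha-1}\in\ker\mathcal A$. This is condition (4) for the program (D), with barrier $-s^\alpha/\alpha$ and parameter $\nu$. Theorem 4.1 and Example 2.1 give the rate.

The program $(W_d)$ is strictly feasible and has a compact solution set. It is therefore the dual of a program satisfying (A.1) and (A.2). Theorem 5.1 shows that the exponent is attained. □

## 6 Conclusions

We have turned the convergence theorem of [7] for barriers finite at the origin into a sharp quantitative statement. For linear objectives, singularity degree at most $d$ with $d\ge2$, and barriers with $sv'(s)\to0$, the worst-case rate is exactly $\rho_d$. On these programs, a uniform Hölder exponent exists precisely for the barriers that are Hölder continuous at the origin. The largest possible exponent, $1/(2^d-1)$, is reached precisely by those that are $1/2$-Hölder there.

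We do not claim that the exponents of Corollary 4.1 for nonlinear objectives are sharp. Nor do we identify the primal limit when $sv'(s)$ does not tend to zero, apart from the strictly complementary case of Proposition 4.1.
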